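# Rational Learning as Myopic Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who learns by trial should sometimes take a risk that looks unprofitable. We show that, in the discounted Bernoulli one-armed bandit, such foresight can be replaced by a bias of belief. The bias consists in multiplying the prior by an explicit function that depends on the discount factor alone. For every prior, the biased estimate bounds the Gittins index. For priors with a beta component, and for almost every true probability, the two differ after $n$ trials by $\exp(-n^{1/5+o(1)})$. For the same priors, and for all critical probabilities outside a set of Hausdorff dimension zero, a myopic decision maker with this bias acts optimally in all but finitely many states. Adding finitely many atoms to the biased prior removes the remaining exceptions. Optimal learning is then indistinguishable from myopic behavior.

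## 1 Introduction

People tend to rate their own chances of illness or misfortune below those of their peers [20]. Yet a few painful episodes can put them off an activity for life. Error management theory [14] regards both tendencies as biases "by design", retained by natural selection because they prevent the costlier mistake. A standard objection is that asymmetric costs call for asymmetric actions, and give no reason to hold distorted beliefs [17].

De Lara [9] moved the question to a setting where the probability of a bad outcome must be learnt. A decision maker (DM) chooses repeatedly between a safe option and a risky one, and maximizes expected discounted payoff. He showed that an optimal DM who abandons an objectively good risky option overestimates the probability of the bad outcome. Two questions remain.

- *Which bias of belief would produce optimal learning?* The DM in [9] holds undistorted Bayesian beliefs. The overestimation comes from the timing of the stop.
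- *Could a simple mind behave optimally?* The optimal strategy is a two-dimensional table of decisions, obtained by dynamic programming. De Lara questions whether a brain could hold it, and suggests the myopic rule as a substitute, noting that it is too prudent.

In this paper, we answer both questions with one function. The DM keeps the myopic rule, but first multiplies the prior by a decreasing weight $w$ that depends on neither the prior nor the payoffs. For beta priors and almost all payoffs, the unbiased myopic rule errs in infinitely many states, the biased rule errs in finitely many, and $w$ is the only continuously differentiable weight, up to a constant factor, that achieves this.

In the language of bandit problems, we give an explicit formula for the Bernoulli Gittins index [4, 11] whose error is, for almost every true probability, smaller than any power of the sample size. This index is ordinarily computed by truncated backward induction [12] or by simulation [2]. The main analytic approximations rest on discount factors close to one [6, 7, 18, 21]. Optimistic substitutes have been built from perfect information [13], from bonuses of order $1/n$ [16] and from fictitious observations [1]. The closest antecedent of our bound is Bather's inequality for Brownian payoffs with a normal prior [3, 21], which is sharp to first order.

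Our main tool is borrowed. For a random walk or Lévy process of known law, optimal stopping rules and indices are given by ladder times and running maxima [8, 15]. What we believe to be new is that the solutions of these problems, one for each value of the unknown probability, integrate into a single distortion of the prior, together with the consequences of this fact.

Sect. 2 recalls the model and the known structure of its solution. Sect. 3 introduces the weight and states our main results. Sect. 4 discusses implementation and robustness, and concludes. The proofs are in Appendix A.

## 2 A model of learning by trial

We present the problem of [9] in §2.1, and two ways of deciding in §2.2. Nothing in this section is new.

### 2.1 Payoffs, priors and states

At each stage $t=0,1,2,\dots$, the DM either *avoids* or *experiments*. Avoiding pays $\mathcal U_\alpha$ and reveals nothing. Experimenting yields a bad outcome, paying $\mathcal U^{\mathtt B}$, with probability $p$, and otherwise a good outcome, paying $\mathcal U^{\mathtt G}$. Outcomes are independent given $p$, and $\mathcal U^{\mathtt B}<\mathcal U_\alpha<\mathcal U^{\mathtt G}$. The *critical probability* is

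$$p_c=\frac{\mathcal U^{\mathtt G}-\mathcal U_\alpha}{\mathcal U^{\mathtt G}-\mathcal U^{\mathtt B}}\in\;]0,1[ . \tag{1}$$

The DM has a prior $\pi$ on $p\in[0,1]$ and discounts payoffs by a factor $\rho\in\,]0,1[$.

A *state* $s=(a,b)\in\mathbb N^2$ records $a$ bad and $b$ good outcomes, and we put $|s|=a+b$. Its likelihood is $\ell_s(p)=p^a(1-p)^b$, and the posterior $\pi_s$ is proportional to $\ell_s\pi$. For a nonzero finite measure $\lambda$ on $[0,1]$, we write

$$[\lambda]=\frac{\int p\,\lambda(dp)}{\int\lambda(dp)}$$

for the corresponding estimate of the probability of the bad outcome.

We call $\pi$ *regular* if $\pi(dp)\ge\varepsilon_0\,p^A(1-p)^A\,dp$ for some $\varepsilon_0>0$ and $A\in\mathbb N$. Every beta distribution is regular. So is every mixture that gives positive weight to a beta distribution.

### 2.2 Myopic and optimal decision makers

The *myopic DM with prior $\lambda$* experiments in state $s$ if and only if $[\ell_s\lambda]<p_c$. This is the one-shot rule of error management theory, applied to the current estimate.

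For a stopping time $\tau\ge1$ of the outcomes, possibly infinite, we define

$$g_\tau(p)=\sum_{t\ge0}\rho^t\,\mathbb P_p(\tau>t)\in\Big[1,\frac1{1-\rho}\Big],\qquad \Gamma(\pi)=\inf_{\tau\ge1}\,[g_\tau\pi]. \tag{2}$$

The Gittins index of the risky option is $\mathcal U^{\mathtt G}-(\mathcal U^{\mathtt G}-\mathcal U^{\mathtt B})\Gamma(\pi)$.

We call a decision rule on $\mathbb N^2$ *monotone* if, whenever it experiments at $(a,b)$, it also does so at every $(a',b')$ with $a'\le a$ and $b'\ge b$.

**Proposition 1** ([4, 5, 11]). *It is optimal to experiment in state $s$ if $\Gamma(\pi_s)<p_c$, and to avoid otherwise. For a regular prior, this rule is monotone.*

We call *optimal DM* the one who follows this rule. Ties are resolved in favor of avoidance, as in [9].

## 3 A bias that replaces foresight

We define the bias in §3.1, measure its accuracy in §3.2, and compare decisions in §3.3.

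### 3.1 The optimism weight

Let $B_{k,j}(p)=\binom kj p^j(1-p)^{k-j}$.

**Definition 2.** The *optimism weight* $w$ is given on $[0,1]$ by

$$w(p)=\exp\Big(-\int_0^p\kappa(x)\,dx\Big),\qquad \kappa(p)=\sum_{k\ge1}\rho^k\max_{0\le j<k}B_{k-1,j}(p). \tag{3}$$

The *optimist* is the myopic DM with prior $w\pi$.

The weight is decreasing, so the optimist discounts environments where bad outcomes are frequent. The effect grows with $\rho$.

The function $H(p)=p(1-p)\kappa(p)$ has a concrete meaning. Let $N_t$ count the bad outcomes among the first $t$, and let $T$ be an independent lifetime with $\mathbb P(T\ge t)=\rho^t$. We show in §A.2 that

$$H(p)=\mathbb E_p\Big[\max_{0\le t\le T}\,(tp-N_t)\Big]. \tag{4}$$

Thus $H$ is the mean of the largest lead that luck ever gives over a lifetime. When $\pi$ is a beta distribution with parameters $a_0,b_0$, we have (§A.3)

$$[w\pi]=\frac{a_0-\bar H}{a_0+b_0},\qquad \bar H=\frac{\int Hw\,d\pi}{\int w\,d\pi}. \tag{5}$$

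In other words, the optimist counts $\bar H$ bad outcomes as good ones.

**Proposition 3.** *There is a constant $C_\rho$ such that, for every prior $\pi$ and every $c\in[0,1]$,*

$$[w\pi]\le\Gamma(\pi)\le[\pi],\qquad \Gamma(\pi)-[w\pi]\le C_\rho\int|p-c|^3\,\pi(dp). \tag{6}$$

*A positive function $v$ satisfies $[v\pi]\le\Gamma(\pi)$ for all finitely supported priors if and only if $v/w$ is nonincreasing.*

Hence the optimist never gives up when the optimal DM would go on, and $w$ is the mildest distortion with this property.

### 3.2 Accuracy of the biased estimate

After $n$ trials, the correction in (5) is of order $1/n$, and (6) bounds the remaining error by roughly $n^{-3/2}$. The true error is typically much smaller, for an arithmetic reason.

We say that $c\in\,]0,1[$ is *Diophantine of order $\nu\ge2$* if, for some $\gamma>0$,

$$|c-j/k|\ge\gamma k^{-\nu}\qquad\text{for all integers } j \text{ and } k\ge1. \tag{7}$$

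Almost every number is Diophantine of every order $\nu>2$. We put $r_n=n^{-1/2}\log n$.

**Theorem 4.** *Let $\pi$ be regular and let $c$ be Diophantine of order $\nu$. There exist $C,\delta>0$ such that, for all large $n$ and all states $s=(a,b)$ with $|s|=n$ and $|a/n-c|\le r_n$,*

$$\exp\big(-Cn^{\frac{\nu-1}{3\nu-1}}\big)\le\Gamma(\pi_s)-[w\pi_s]\le\exp\big(-\delta n^{\frac1{2\nu+1}}\big). \tag{8}$$

*Consequently, for almost every objective probability $\bar p$, the state $s=(N_n,n-N_n)$ reached after $n$ trials satisfies, $\mathbb P_{\bar p}$-almost surely,*

$$\Gamma(\pi_s)=\frac{\int p\,w(p)\,\pi_s(dp)}{\int w(p)\,\pi_s(dp)}+\exp\big(-n^{1/5+o(1)}\big).$$

### 3.3 The optimal decision maker as a myopic one

Our main result concerns the decisions themselves.

**Theorem 5 (Bias by Design Theorem).** *Let $\pi$ be regular and $\rho\in\,]0,1[$. There is a set $Z\subset\,]0,1[$ of Hausdorff dimension zero, hence of Lebesgue measure zero, such that the following hold for all payoffs with $p_c\notin Z$.*

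1. *The optimist and the optimal DM make the same decision in all but finitely many states.*
2. *There is a finitely supported nonnegative measure $\lambda$ such that the myopic DM with prior proportional to $w\pi+\lambda$ makes the same decision as the optimal DM in every state.*

The next proposition shows that an exceptional set is needed in item 1, treats the rational payoffs used in experiments, and singles out the weight.

**Proposition 6.**

*(a) For a regular prior, item 1 of Theorem 5 fails for all $p_c$ in a dense $G_\delta$ set.*

*(b) For a beta prior and all $\rho$ outside a countable set, both items hold for every rational $p_c$.*

*(c) Let $\pi$ be a beta prior, $p_c$ irrational, and $v$ a positive $C^1$ function on $[0,1]$ with $-v'(p_c)/v(p_c)\ne\kappa(p_c)$. Then the myopic DM with prior $v\pi$ departs from the optimal DM in infinitely many states.*

By (c), a positive $C^1$ weight that satisfies item 1 for almost every $p_c$ is proportional to $w$. The case $v=1$ is the unbiased rule suggested in [9]. Table 1 compares the two rules.

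| | Myopic DM with prior $\pi$ | Optimist |
|---|---|---|
| Direction of mistakes (any prior) | too prudent | too bold |
| Distance from the estimate to $\Gamma$ after $n$ trials (beta prior, almost every $\bar p$) | $\sim H(\bar p)/n$ | $\exp(-n^{1/5+o(1)})$ |
| States with a mistake (beta prior, almost every $p_c$) | infinitely many | finitely many |
| Worst loss per stage as $\rho\to1$ (§4.2) | does not vanish | vanishes |

*Table 1: Myopic decisions without and with the bias.*

## 4 Discussion

We turn to implementation in §4.1 and to robustness in §4.2, and we conclude in §4.3.

### 4.1 What a mind needs in order to learn optimally

**What must be stored?** The optimist needs two counters and one fixed measure $w\pi$, and compares a mean with $p_c$. No future decision is contemplated. If the payoffs change, only $p_c$ changes. The weight depends only on the expected number of decisions, so it could be fixed before the particular risk is met.

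**Can foresight be observed?** By item 2 of Theorem 5, an observer who knows the payoffs, and sees the decision taken after every possible history, still cannot reject myopia. Evidence of deliberate exploration must come from elsewhere, for instance from measured beliefs or from restrictions on the prior.

**What is not claimed?** We give no bound on the number of exceptional states, and the constants in our proofs deteriorate as $\rho\to1$. Unlike $w$, the atoms in item 2 depend on the prior and the payoffs, and they may carry much of the prior mass. We do not know whether item 2 holds for every $p_c$.

### 4.2 Robustness of the bias

**Several risky options and great patience.** Consider $K$ options, each paying $\mathcal U^{\mathtt B}$ or $\mathcal U^{\mathtt G}$, with independent unknown probabilities. A safe option corresponds to a Dirac prior at $p_c$. The optimist applies $w$ to each prior and selects an option with the smallest biased estimate. We call *loss per stage* the shortfall from the optimal expected discounted payoff, multiplied by $(1-\rho)/(\mathcal U^{\mathtt G}-\mathcal U^{\mathtt B})$.

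**Proposition 7.** *For arbitrary priors, the optimist's loss per stage is at most $CK\sqrt{1-\rho}\,\log\frac2{1-\rho}$, where $C$ is an absolute constant.*

The unbiased rule has no such guarantee. With a uniform prior and $p_c=1/3$, it never experiments, and its loss per stage tends to $1/18$.

**Other outcome distributions.** Let the risky payoffs $X_1,X_2,\dots$ have density $e^{\theta x-\psi(\theta)}$ with respect to a fixed measure, where $\theta$ ranges over an open interval. Define a positive function $W$ by

$$\frac{W'(\theta)}{W(\theta)}=\sum_{k\ge1}\frac{\rho^k}k\,\mathbb E_\theta\big[(X_1+\dots+X_k-k\psi'(\theta))^+\big].$$

**Proposition 8.** *If $\int(1+|\psi'|)(1+W)\,d\pi<\infty$, the Gittins index $\sup_\tau\int\psi'g_\tau\,d\pi\big/\int g_\tau\,d\pi$ is at most $\int\psi'W\,d\pi\big/\int W\,d\pi$.*

This permits a numerical check. For normal payoffs of unit variance and a posterior $\mathcal N(0,1/n)$, the bound is $h/n$ with $h=\sum_{k\ge1}\rho^k/\sqrt{2\pi k}$. For $\rho=0.5,\,0.7,\,0.9$, the values of $h\sqrt{1-\rho}$ are $0.227,\,0.345,\,0.507$. Gittins's computed values of $n\sqrt{1-\rho}$ times the index, at $n=1000$, are $0.227,\,0.345,\,0.506$ [21, Table 1].

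### 4.3 Conclusion

A distorted belief cannot outperform optimal Bayesian planning. We have shown that it can reproduce it, and we have identified the distortion.

This optimism is compatible with the pessimism found in [9]. The optimist stops only when $[w\pi_s]\ge p_c$. If this happens while $\bar p<p_c$, even the optimistic estimate exceeds the truth, and it is never revised. A single rule thus yields optimism relative to the evidence, and lasting pessimism about the good options that were abandoned. The strength of the optimism is tied to the expected number of decisions by (4), a prediction that could be compared with elicited beliefs.

## A Technical results and proofs

Unless stated otherwise, $C$ and $\delta$ denote positive constants that may change from line to line. They never depend on the stopping time or on the state. In §A.2 and §A.3, they depend on $\rho$ only.

### A.1 Proof of Proposition 1

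We recall the classical argument. Avoiding leaves the posterior unchanged, so some optimal strategy experiments up to a stopping time and avoids afterwards. Its gain over permanent avoidance is $(\mathcal U^{\mathtt G}-\mathcal U^{\mathtt B})\int(p_c-p)g_\tau\,d\pi_s$. This is positive for some $\tau\ge1$ exactly when $\Gamma(\pi_s)<p_c$.

Multiplying a measure by a nondecreasing function cannot lower its mean. Hence $m_s=[\pi_s]$ is nondecreasing in $a$ and nonincreasing in $b$. In particular, myopic rules are monotone.

In units of $\mathcal U^{\mathtt G}-\mathcal U^{\mathtt B}$, the optimal gain is the limit of the sequence given by $V_0=0$ and

$$V_{k+1}(s)=\max\big\{0,\;p_c-m_s+\rho\, m_sV_k(a+1,b)+\rho(1-m_s)V_k(a,b+1)\big\}.$$

Suppose that $V_k$ is nonincreasing in $a$ and nondecreasing in $b$. Then $V_k(a+1,b)\le V_k(a,b+1)$, so the right-hand side is nonincreasing in $m_s$. It is also nondecreasing in the two values of $V_k$. Thus $V_{k+1}$ has the same monotonicity, and so does the limit. ∎

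### A.2 The weight as an envelope of stopping rules

The probability of an event determined by $t$ outcomes is the restriction to the diagonal of a multi-affine map $[0,1]^t\to[0,1]$. Its $r$-th derivative in $p$ is therefore at most $(2t)^r$ in absolute value. This applies to $\mathbb P_p(\tau>t)$ and to $B_{t,j}$. It follows that $\kappa$ is Lipschitz, and that

$$\kappa_\tau=-g_\tau'/g_\tau$$

is bounded on $[0,1]$, together with its first two derivatives, uniformly in $\tau$.

For $c\in\,]0,1[$, let $\sigma_c=\inf\{t\ge1: N_t\ge ct\}$. We write $g_c,\kappa_c$ for $g_{\sigma_c},\kappa_{\sigma_c}$.

**Lemma 9.**

*(a) We have $\kappa_c(c)=\kappa(c)$. If the closed interval between $p$ and $c$ contains no fraction of denominator at most $d$, then $0\le\kappa(p)-\kappa_c(p)\le\rho^{d+1}/(1-\rho)$.*

*(b) We have $\kappa_\tau\le\kappa$ on $[0,1]$ for every stopping time $\tau\ge1$.*

*Proof.* (a) The Sparre Andersen identity [10, §XII.7] states that every real random walk $(S_t)$ started at $0$ satisfies

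$$\sum_{t\ge0}\rho^t\,\mathbb P(S_1>0,\dots,S_t>0)=\exp\sum_{k\ge1}\frac{\rho^k}k\,\mathbb P(S_k>0).$$

With $S_t=ct-N_t$, the left-hand side is $g_c(p)$. Since $\frac d{dp}\mathbb P_p(N_k\le j)=-kB_{k-1,j}(p)$, we obtain

$$\kappa_c(p)=\sum_{k\ge1}\rho^kB_{k-1,\lceil ck\rceil-1}(p). \tag{9}$$

For $1\le j\le k-1$, a direct computation gives

$$B_{k-1,j}(p)-B_{k-1,j-1}(p)=\frac{B_{k,j}(p)}{p(1-p)}\Big(p-\frac jk\Big). \tag{10}$$

So $B_{k-1,j}$ achieves the $k$-th maximum in (3) on the interval $[j/k,(j+1)/k]$. For $j=\lceil ck\rceil-1$, this interval contains $c$. Hence all terms of (3) and (9) agree at $c$. Under the hypothesis on $p$, their first $d$ terms agree at $p$.

(b) Fix $p\in\,]0,1[$ and put $S_t=tp-N_t$. The log-likelihood of the first $t$ outcomes has derivative $-S_t/(p(1-p))$. Therefore

$$-p(1-p)\,g_\tau'(p)=\mathbb E_p\sum_{t<\tau}\rho^tS_t .$$

Let $R_t=S_t-\min_{0\le u\le t}S_u$ and $h=(1-\rho)\,\mathbb E_p\sum_{t\ge0}\rho^tR_t$. On $\{\tau<\infty\}$, we have

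$$R_{\tau+t}\ge S_{\tau+t}-\min_{0\le u\le t}S_{\tau+u}.$$

The right-hand side is independent of the past at $\tau$ and is distributed as $R_t$. Hence $\mathbb E_p\sum_{t\ge\tau}\rho^tR_t\ge h\,\mathbb E_p[\rho^\tau]/(1-\rho)$. As $S_t\le R_t$, we get

$$\mathbb E_p\sum_{t<\tau}\rho^tS_t\le\mathbb E_p\sum_{t<\tau}\rho^tR_t\le h\,\frac{1-\mathbb E_p[\rho^\tau]}{1-\rho}=h\,g_\tau(p). \tag{11}$$

For $\tau=\sigma_p$, the running minimum is $0$ before $\tau$ and equals $S_\tau$ at $\tau$. Both inequalities in (11) are then equalities. By (a),

$$p(1-p)\kappa_\tau(p)\le h=p(1-p)\kappa_p(p)=p(1-p)\kappa(p).$$

The endpoints follow by continuity. ∎

The proof shows that $h=H(p)$. By time reversal, $R_t$ is distributed as $\max_{u\le t}S_u$, which gives (4).

### A.3 Proof of Proposition 3 and of formula (5)

Let $Q$ be the probability proportional to $w\pi$, and let $\varphi_\tau=g_\tau/w$. Then $\delta\pi\le Q\le C\pi$ and $1\le\varphi_\tau\le C$. By Lemma 9, $\varphi_\tau'=(\kappa-\kappa_\tau)\varphi_\tau\ge0$. Moreover,

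$$[g_\tau\pi]-[w\pi]=\frac{\operatorname{Cov}_Q(p,\varphi_\tau)}{\int\varphi_\tau\,dQ}=\frac{\iint_{p<p'}(p'-p)\big(\varphi_\tau(p')-\varphi_\tau(p)\big)\,Q(dp)\,Q(dp')}{\int\varphi_\tau\,dQ}. \tag{12}$$

This is nonnegative, so $[w\pi]\le\Gamma(\pi)$. The choice $\tau=1$ gives $\Gamma(\pi)\le[\pi]$.

Now take $\tau=\sigma_c$ and write the covariance as $\int(p-[Q])(\varphi_\tau(p)-\varphi_\tau(c))\,dQ$. This yields

$$\Gamma(\pi)-[w\pi]\le C\int\big|p-[Q]\big|\;\Big|\int_c^p(\kappa-\kappa_c)\Big|\;\pi(dp). \tag{13}$$

The function $\kappa-\kappa_c$ is Lipschitz, uniformly in $c$, and vanishes at $c$. So the inner integral is at most $C(p-c)^2$ in absolute value. Also $|p-[Q]|\le|p-c|+C\int|p'-c|\,\pi(dp')$. Hölder's inequality gives (6) for $c\in\,]0,1[$, and continuity extends it to $c\in[0,1]$.

If $v/w$ is nonincreasing, then $[v\pi]\le[w\pi]\le\Gamma(\pi)$. Conversely, suppose that $[v\pi]\le\Gamma(\pi)$ for all finitely supported priors. Take $\pi$ uniform on two points $p<p'$, and let $c$ be their midpoint. The inequality $[v\pi]\le[g_c\pi]$ means that $v(p')/v(p)\le g_c(p')/g_c(p)$. Hence

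$$\log\frac vw(p')-\log\frac vw(p)\le\int_p^{p'}(\kappa-\kappa_c)\le C(p'-p)^2.$$

Summing over ever finer subdivisions of an interval shows that $v/w$ is nonincreasing.

Finally, let $\pi$ be beta with parameters $a_0,b_0$, let $v$ be positive and $C^1$, and put $H_v=-p(1-p)v'/v$. The derivative of $p^{a_0}(1-p)^{b_0}v(p)$ has integral zero, that is,

$$\int\big(a_0-(a_0+b_0)p-H_v(p)\big)\,v(p)\,\pi(dp)=0. \tag{14}$$

The case $v=w$ is (5). ∎

### A.4 Proof of Theorem 4

For a state $s=(a,b)$, we write $n=|s|\ge1$ and $f=a/n$.

**Lemma 10.** *Let $\pi$ be regular. Then $\pi_s(|p-f|>r)\le Cn^Ce^{-2nr^2}$ for all $r>0$. On any fixed compact subinterval of $]0,1[$, we have $\pi_s(dp)\ge\delta e^{-Cn(p-f)^2}dp$.*

*Proof.* We have $\ell_s(p)=\ell_s(f)e^{-n\,\mathrm{kl}(f,p)}$, where the binary relative entropy satisfies

$$2(p-f)^2\le\mathrm{kl}(f,p)\le\frac{(p-f)^2}{p(1-p)}.$$

Since $\binom na\ell_s(f)\le1$, regularity gives

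$$\ell_s(f)\ge\int\ell_s\,d\pi\ge\varepsilon_0\frac{(a+A)!\,(b+A)!}{(n+2A+1)!}\ge\frac{\varepsilon_0\,\ell_s(f)}{(n+2A+1)^{2A+1}}.$$

Both claims follow. ∎

With $r=r_n/4$, the first bound is smaller than any power of $1/n$. Together with (6), this shows that, for all states with $n$ large,

$$\big|[w\pi_s]-f\big|\le\frac{r_n}2,\qquad\big|\Gamma(\pi_s)-f\big|\le\frac{r_n}2,\qquad\Gamma(\pi_s)-[w\pi_s]\le Cr_n^3. \tag{15}$$

We now assume (7) and $|f-c|\le r_n$.

**Upper bound.** Put $d=\lfloor n^{1/(2\nu+1)}\rfloor$ and $r=\gamma d^{-\nu}/2$. The interval $[c-r,c+r]$ contains no fraction of denominator at most $d$. We have $nr^2\ge\delta n^{1/(2\nu+1)}$, so $r\ge2r_n$ for large $n$. In (13), we apply Lemma 9(a) where $|p-c|\le r$, and Lemma 10 elsewhere. We obtain

$$\Gamma(\pi_s)-[w\pi_s]\le C\rho^d+Cn^Ce^{-nr^2/2},$$

which gives the upper bound in (8).

**Lower bound.** The function $\kappa$ has a corner at every rational in $]0,1[$, whereas the $\kappa_\tau$ are uniformly smooth. We quantify the resulting gap at a rational close to $c$.

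Put $\beta=(\nu-1)/(3\nu-1)$ and $k_n=\lfloor n^\beta\rfloor$. By Dirichlet's approximation theorem, there are integers $j$ and $1\le k\le k_n$ with $|kc-j|\le1/k_n$. By (7), $k\ge(\gamma k_n)^{1/(\nu-1)}$. Hence $x=j/k$ satisfies

$$n(x-c)^2\le Cn\,k_n^{-2\nu/(\nu-1)}\le Cn^\beta.$$

In particular, $x\to c$, and $1\le j\le k-1$ for large $n$. Put $\eta=\rho^k/(k+1)$. The two bounds on $k$ give $\eta\ge e^{-Cn^\beta}$ and $\eta=o(1/n)$.

By (10), the polynomials $B_{k-1,j}$ and $B_{k-1,j-1}$ agree at $x$, and their slopes there differ by $B_{k,j}(x)/(x(1-x))$. This is at least $1/(k+1)$, because $j$ is a mode of the binomial law with parameters $k,x$.

We bound the $k$-th maximum in (3) from below by $B_{k-1,j}$ at $x+h$, and by $B_{k-1,j-1}$ at $x-h$. We bound every other maximum from below by a polynomial that achieves it at $x$. For $h>0$ with $x\pm h\in[0,1]$, Taylor's formula gives

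$$\kappa(x+h)+\kappa(x-h)-2\kappa(x)\ge\eta h-Ch^2.$$

Fix any $\tau$ and let $u=\kappa-\kappa_\tau\ge0$. As $\kappa_\tau''$ is uniformly bounded, there is a constant $C_0$ such that

$$u(x+h)+u(x-h)\ge\eta h-C_0h^2.$$

With $h=\eta/(2C_0)$, we get $u\ge\eta^2/(8C_0)$ at one of the points $x\pm h$. Since $u$ is uniformly Lipschitz, it stays above half this value on an interval of length $\delta\eta^2$ around that point. For large $n$, this interval lies in $[x-1/n,x+1/n]$. As $\varphi_\tau'\ge u$, we deduce that

$$\varphi_\tau(x+1/n)-\varphi_\tau(x-1/n)\ge\delta\eta^4.$$

Apply (12) to $\pi_s$, keeping only $p\in[x-2/n,x-1/n]$ and $p'\in[x+1/n,x+2/n]$. By Lemma 10, each of these intervals has $Q$-mass at least

$$\frac\delta n\exp\big(-Cn(|x-c|+r_n+2/n)^2\big)\ge e^{-Cn^\beta}.$$

Thus $[g_\tau\pi_s]-[w\pi_s]\ge e^{-Cn^\beta}$, uniformly in $\tau$. This proves (8).

**Almost sure statement.** By Hoeffding's inequality and the Borel–Cantelli lemma, $|N_n/n-\bar p|\le r_n$ for all large $n$, $\mathbb P_{\bar p}$-almost surely. For almost every $\bar p$, we may apply (8) with $c=\bar p$ and any $\nu>2$. Both exponents tend to $1/5$ as $\nu\downarrow2$. ∎

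### A.5 Proof of Theorem 5

**The exceptional set.** Let $Z'$ be the set of $c\in\,]0,1[$ such that, for every $\omega>0$, the inequality $|c-[w\pi_s]|\le|s|^{-\omega}$ holds for infinitely many states. For given $\omega$ and any $n_0$, the set $Z'$ is covered by a family containing $n+1$ intervals of length $2n^{-\omega}$ for each $n\ge n_0$. Its Hausdorff dimension is thus at most $2/\omega$, and hence zero.

The same covering argument applies to the Liouville numbers. Let $Z$ be the union of $Z'$ with the rationals and the Liouville numbers in $]0,1[$.

Fix $c=p_c\notin Z$. Then $c$ is Diophantine of some order, and there is $\omega$ such that

$$\big|c-[w\pi_s]\big|>|s|^{-\omega}\quad\text{for all but finitely many } s. \tag{16}$$

**Item 1.** By (6), the two DMs disagree at $s$ only if $[w\pi_s]<c\le\Gamma(\pi_s)$. For $n$ large, (15) then gives $|f-c|\le r_n$. By Theorem 4, $c-[w\pi_s]\le\exp(-\delta n^{1/(2\nu+1)})$. In view of (16), this can happen in finitely many states only.

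**Item 2.** The proof uses only item 1, (15) and (16). It has two steps.

*Step 1: reduction to a path.* Define states $s_k=(a_k,b_k)$ and signs $e_k$, starting from $s_0=(0,0)$, as follows.

- If the optimal DM experiments at $s_k$, put $e_k=1$ and $s_{k+1}=s_k+(1,0)$.
- Otherwise, put $e_k=-1$ and $s_{k+1}=s_k+(0,1)$.

A monotone rule that agrees with the optimal rule along this path agrees with it everywhere. Indeed, given $s=(a,b)$, let $k$ be the last index with $a_k\le a$ and $b_k\le b$. If $e_k=1$, then $a_k=a$, and both rules experiment at $s$ by monotonicity. If $e_k=-1$, then $b_k=b$, and both avoid.

By (15), for any $\varepsilon>0$ and $k$ large, $a_k$ increases when $a_k/k\le c-\varepsilon$, and does not when $a_k/k\ge c+\varepsilon$. Hence $a_k/k\to c$ and $b_k/k\to1-c$.

*Step 2: correction of the path, backwards.* For a finite measure $\mu$, put $F_\mu(s)=\int(c-p)\ell_s\,d\mu$. The myopic DM with prior $\mu$ experiments exactly when $F_\mu(s)>0$. Let $\mathcal P_j$ be the following statement: there are $\delta_j>0$ and a measure $\mu$, equal to $w\pi$ plus finitely many positive atoms, such that

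$$e_kF_\mu(s_k)\ge\delta_j4^{-k}\qquad\text{for all }k\ge j.$$

Restricting the integral to $[1/3,2/3]$ shows that $\int\ell_{s_k}w\,d\pi\ge\delta3^{-k}$. So, by item 1 and (16), $\mathcal P_j$ holds for large $j$ with $\mu=w\pi$.

Assume $\mathcal P_{j+1}$, with measure $\mu$, and put $M=|F_\mu(s_j)|+1$. Suppose first that $e_j=1$. Add to $\mu$ an atom at $z\in\,]0,c[$ of mass $M/((c-z)\ell_{s_j}(z))$. This makes $F_\mu(s_j)\ge1$. For $k>j$, it changes $F_\mu(s_k)$ by

$$M\,\ell_{s_k}(z)/\ell_{s_j}(z)\le Mz^{a_k-a_j}.$$

We have $a_k-a_j\ge1$ for $k>j$, and $(a_k-a_j)/k\to c$. So $a_k-a_j\ge\xi k$ for some $\xi>0$ and all $k>j$. For $z$ small enough, $Mz^{\xi k}\le\delta_{j+1}4^{-k}/2$ for all $k\ge1$, and $\mathcal P_j$ follows. If $e_j=-1$, we argue symmetrically, with an atom near $1$ and with $b_k$ in place of $a_k$.

After finitely many steps we reach $\mathcal P_0$. Myopic rules are monotone, so Step 1 completes the proof. ∎

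### A.6 Proof of Proposition 6

(a) Let $O_N$ be the union, over $|s|\ge N$, of the open intervals with endpoints $[w\pi_s]$ and $\Gamma(\pi_s)$. Take a Diophantine $c$ and $a=\lfloor nc\rfloor$. For large $n$, the corresponding interval is nonempty by (8), and lies within $2r_n$ of $c$ by (15). Thus $O_N$ is open and dense. By Baire's theorem, $\bigcap_NO_N$ is a dense $G_\delta$ set. For $p_c$ in this set, the two DMs disagree in infinitely many states.

For the other two claims, let the prior have parameters $a_0,b_0$. Put $c=p_c$, $n'=n+a_0+b_0$ and $y_s=a+a_0-cn'$. Apply (14) to the beta distribution $\pi_s$. By Lemma 10 and (15), uniformly over states with $|f-c|\le r_n$,

$$n'\big([v\pi_s]-c\big)=y_s-H_v(c)+o(1),\qquad n'\big(\Gamma(\pi_s)-c\big)=y_s-H(c)+o(1). \tag{17}$$

(b) If $c=j/k$, then $y_s$ belongs to the lattice $a_0-c(a_0+b_0)+k^{-1}\mathbb Z$. Since $H(c)$ is strictly increasing in $\rho$, it misses this lattice, for every rational $c$, when $\rho$ is outside a countable set. Then $|y_s-H(c)|\ge\delta$.

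Take $v=w$ in (17) when $|f-c|\le r_n$, and use (15) otherwise. For large $n$, the numbers $[w\pi_s]$ and $\Gamma(\pi_s)$ lie on the same side of $c$, at distance at least $\delta/n$. So item 1 and (16) hold, and item 2 follows as in §A.5.

(c) Choose a nondegenerate closed interval strictly between $H_v(c)$ and $H(c)$. As the multiples of the irrational $c$ are dense modulo one, $y_s$ lies in this interval for infinitely many states. These states satisfy $f=c+O(1/n)$, and the two quantities in (17) eventually have opposite signs along them. ∎

### A.7 Proof of Proposition 7

Constants are absolute in this proof. We draw the outcomes of each option in advance. We measure the cost of a strategy by its expected discounted number of bad outcomes.

*Step 1: comparison with the optimal cost.* Weber's prevailing charge inequality [19] states that the cost of any strategy is at least $\mathbb E\sum_t\rho^t\overline\Gamma_t$. Here $\overline\Gamma_t$ is the largest value of $\Gamma$ that the option selected at stage $t$ has had so far. By (6), we may replace $\overline\Gamma_t$ by the running maximum of that option's biased estimate.

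These running maxima are nondecreasing for each option. So, for given outcomes, their discounted sum is minimized by always selecting an option with the smallest running maximum. The optimist does this. Indeed, each past or present estimate of the selected option was, when that option was selected, at most the estimate of every other option at that time.

Hence the optimist's cost exceeds the optimal cost by at most

$$\mathbb E\sum_{t\ge0}\rho^t\big([P_t]-[wP_t]\big), \tag{18}$$

where $P_t$ is the posterior of the option that the optimist selects at stage $t$.

*Step 2: size of the bias.* Differentiating $\mathbb P_p(N_k\le j)$, and then taking $j=\lceil pk\rceil-1$, gives de Moivre's formula

$$kp(1-p)\max_jB_{k-1,j}(p)=\mathbb E_p(kp-N_k)^+.$$

The right-hand side is at most $\frac12\sqrt{kp(1-p)}$. So $\log w$ is Lipschitz in the variable $\arcsin\sqrt p$, with constant $\Lambda=\sum_{k\ge1}\rho^k/\sqrt k\le C/\sqrt{1-\rho}$.

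For a state with $n\ge1$, put $\Delta(p)=|\arcsin\sqrt p-\arcsin\sqrt f|$. Then $|p-f|\le\Delta$, and Jensen's inequality gives $\mathrm{kl}(f,p)\ge-2\log\cos\Delta\ge\Delta^2$. Let $P=\pi_s$, let $Q$ be the probability proportional to $wP$, and put

$$L=\log\frac{\ell_s(f)}{\int\ell_s\,d\pi}\ge0,\qquad D_P=\int\Delta\,dP,\qquad D_Q=\int\Delta\,dQ.$$

The relative entropy of $Q$ with respect to $\pi$ is nonnegative. With Jensen's inequality, this gives

$$0\le L-n\int\mathrm{kl}(f,\cdot)\,dQ+\int\log w\,dQ-\log\int w\,dP\le L-nD_Q^2+\Lambda(D_Q+D_P).$$

In the same way, $nD_P^2\le L$. Thus $D=\max(D_P,D_Q)$ satisfies $nD^2\le L+2\Lambda D$, and

$$[P]-[Q]\le2D\le\frac{4\Lambda}n+2\sqrt{\frac Ln}.$$

For fixed $n$, under the prior, $\mathbb E\,e^L\le\sum_a\binom na\ell_{(a,n-a)}(a/n)\le n+1$. Hence $\mathbb E L\le\log(n+1)$.

*Step 3: summation.* Each option is selected at most once with exactly $n$ earlier trials, and this happens at a stage $t\ge n$. By the Cauchy–Schwarz inequality, (18) is at most

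$$K+4\Lambda K\sum_{n\ge1}\frac{\rho^n}n+2\Big(\frac K{1-\rho}\sum_{n\ge1}\frac{\rho^n\log(n+1)}n\Big)^{1/2}\le\frac{CK}{\sqrt{1-\rho}}\log\frac2{1-\rho}.$$

Multiplying by $1-\rho$ gives the result. ∎

### A.8 Proof of Proposition 8

Fix $\theta$ and put $S_t=X_1+\dots+X_t-t\psi'(\theta)$. This is the derivative of the log-likelihood, so $g_\tau'(\theta)=\mathbb E_\theta\sum_{t<\tau}\rho^tS_t$.

The proof of (11) applies to any random walk with integrable steps. It shows that $g_\tau'(\theta)/g_\tau(\theta)$ is largest for $\tau=\inf\{t\ge1:S_t\le0\}$. Differentiating the Sparre Andersen identity, with this stopping rule held fixed, shows that the largest value is

$$\sum_{k\ge1}\frac{\rho^k}k\,\mathbb E_\theta[S_k^+]=\frac{W'(\theta)}{W(\theta)}.$$

Hence $W/g_\tau$ is nondecreasing for every $\tau$. As $\psi'$ is nondecreasing too, the covariance argument of (12) gives the result. ∎
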